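# How Far Should Bellman Conformal Inference Plan? The Exact Price of a Receding Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman Conformal Inference (BCI) plans $T$ steps ahead, issues the first interval of the plan, and replans with a fresh miscoverage budget. We ask what the horizon does to the intervals that are actually issued. For stationary data, target miscoverage $\bar\alpha$ and small step sizes, we prove that the worst-case ratio of BCI's average length to the optimum is $1$ at $T=1$, exactly $1/(1-T\bar\alpha)$ for $2\le T<1/\bar\alpha$, and infinite beyond. For long horizons, a large penalty weight $\lambda$ acts only through the iterated logarithm $\log^*\lambda$. Replanning then overspends the budget, for instance under every nonconstant reversible regime-switching volatility with Laplace noise. The overspending forces a positive fraction of infinite intervals, at every step size, unless the cap on $\lambda$ is a tower of exponentials of height proportional to $T$.

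## 1 Introduction

Prediction intervals for a time series should cover at the promised rate and should be short. Adaptive Conformal Inference (ACI) [Gibbs and Candès, 2021] and its descendants [Feldman et al., 2023, Angelopoulos et al., 2023] secure the first property on every sequence by feeding past errors back into the nominal level. The feedback pays no attention to length.

Bellman Conformal Inference [Yang et al., 2024] addresses length by planning. Each day it solves a $T$-step control problem that charges for the forecast lengths and for errors in excess of $T\bar\alpha$. Yang et al. prove that coverage holds for every $T$, that the plan is nearly optimal for this surrogate problem, and that a strongly regularized version can beat ACI. However, only the first step of each plan is executed, and these results do not compare the issued intervals with the best possible ones. Nor do they say how to choose $T$. In their experiments, longer horizons bring little gain in length and many more infinite intervals.

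In this paper, we determine the effect of the horizon. The forecasts affect today's interval only through one number, the price of an error. For $T<1/\bar\alpha$, planning distorts this price by a bounded factor, which is exactly the worst-case loss in length. At $T=1/\bar\alpha$, the first error of each plan becomes exempt from the penalty, and the feedback begins to lose control of the price. For large $T$, the planner behaves like someone who receives a new budget every morning, and we compute how much such a planner spends.

The closest work on efficiency studies the length of ACI [Zaffran et al., 2022], competition with the best fixed interval [Srinivas, 2026], and the cost of enforcing coverage [Gui et al., 2026, Liu, 2026]. None of it involves a planning horizon. In control theory, long horizons are near optimal under turnpike conditions [Grüne, 2013], and average constraints are handled by carrying the unspent budget forward [Angeli et al., 2012]. BCI instead resets its error count. That replanning can be inconsistent goes back to Strotz [1955], and Lin et al. [2012] show that it can waste lookahead in problems with switching costs.

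We borrow two techniques. The upper bound on length adapts the drift-plus-penalty argument of Neely [2010], in which the case $T=1$ is standard. The long-horizon analysis starts from the fluid approximation of Gallego and van Ryzin [1994], which we must extend to penalties of tower size. To our knowledge, the sharp ratio, the $\log^*$ law and the overspending theorems are new.

## 2 Setup

### 2.1 Multi-step ahead length curves

Fix $\bar\alpha\in(0,1/2)$. At time $t$, the forecaster supplies nested intervals for $Y_t$ indexed by a miscoverage level $p\in[0,1]$. Let $\ell_t(p)$ be their length. Level $0$ is a set that covers with probability one, such as the support of $Y_t$. The forecaster also supplies length curves $L_{s|t}$ for $t\le s<t+T$, with $L_{t|t}=\ell_t$. We call the forecasts *exact* if $L_{s|t}=\ell_s$.

Issuing level $\alpha_t$ produces the error $\mathrm{err}_t=1\{\alpha_t\ge\beta_t\}$, where $\beta_t$ is the probability integral transform (PIT) of $Y_t$.

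**Assumption 2.1.**

- **Regularity:** each $L_{s|t}:[0,1]\to[0,\infty]$ is continuous, nonincreasing, zero at $1$, and known at time $t$.
- **Calibration:** $\beta_t$ is uniform and independent of the information available at time $t$, and the planner uses the uniform law for all PITs.

This assumption is in force throughout. It removes the error from estimating the PIT law and isolates the effect of planning. A known continuous, strictly increasing PIT distribution $F$ reduces to it by the substitution $p=F(\alpha)$.

### 2.2 Calibrating with a planner

Let $\rho$ count the errors within a plan. At time $t$, BCI minimizes over policies

$$
\mathbb E\Big[\sum_{j=0}^{T-1}L_{t+j|t}(p_j)+\lambda_t\,g(\rho)\Big],\qquad g(\rho)=(\rho/T-\bar\alpha)_+ . \tag{1}
$$

This is the unregularized objective used in the experiments of Yang et al. If $0<\lambda_t<\lambda_{\max}$, BCI issues the first planned level. It sets $\alpha_t=1$ if $\lambda_t\le0$, and $\alpha_t=0$ if $\lambda_t\ge\lambda_{\max}$. The last case is the *safeguard*. Starting from $\lambda_1\in[0,\lambda_{\max}]$, the weight follows

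$$
\lambda_{t+1}=\lambda_t+\gamma(\mathrm{err}_t-\bar\alpha),\qquad \gamma=c\lambda_{\max},\quad c\in(0,1). \tag{2}
$$

The boundary rules keep $\lambda_t$ in $[-\gamma,\lambda_{\max}+\gamma]$. Summing (2) therefore gives $n^{-1}\sum_{t\le n}\mathbb E\alpha_t\to\bar\alpha$.

For stationary $(\ell_t)$, define

$$
\mathrm{Len}=\limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathbb E\,\ell_t(\alpha_t),\qquad 
\mathrm{OPT}=\inf\{\mathbb E\,\ell_1(P):\mathbb EP\le\bar\alpha\}.
$$

The infimum is over all random levels $P$, which may depend on $\ell_1$. Every method with long-run miscoverage $\bar\alpha$ has $\mathrm{Len}\ge\mathrm{OPT}$. To see this, apply the definition at a uniformly chosen time and use that OPT is convex, hence continuous, in $\bar\alpha$.

## 3 The Price of Planning

### 3.1 The plan as a price

In this subsection and the next, $g$ may be any convex nondecreasing function on $\mathbb Z$ with $g(T)>g(T-1)$. Put

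$$
\Lambda_t=\lambda_t\{g(T)-g(T-1)\},\qquad \theta=\frac{g(1)-g(0)}{g(T)-g(T-1)}.
$$

For the hinge in (1), $\theta=1$ if $T=1$. If $T\ge2$, then $\Lambda_t=\lambda_t/T$ and $\theta=(1-T\bar\alpha)_+$.

Fix $t$ with $\lambda_t>0$, and let $H_j(\mu)=\min_p\{L_{t+j|t}(p)+\mu p\}$. The Bellman equation reads

$$
J_T=\lambda_tg,\qquad J_j(r)=J_{j+1}(r)+H_j(D_j(r)),\qquad D_j(r)=J_{j+1}(r+1)-J_{j+1}(r).
$$

We allow every $r\in\mathbb Z$ and use the last formula also for $j=-1$. Taking differences gives

$$
D_{j-1}(r)=D_j(r)+H_j(D_j(r+1))-H_j(D_j(r)). \tag{3}
$$

The first planned level minimizes $\ell_t(p)+d_tp$, where $d_t=D_0(0)$. We call $d_t$ the *price*.

**Proposition 3.1.** *For $0\le j<T$ and all $r$,*

$$
0\le D_j(r)\le D_{j-1}(r)\le D_j(r+1),\qquad D_{j-1}(r)\ge H_j(D_j(r+1)).
$$

*In particular, $\theta\Lambda_t\le d_t\le\Lambda_t$.*

The proof is in Appendix A.

### 3.2 Efficiency theory

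Our first theorem shows that the width of this price band is exactly the worst-case loss in length. The proof is in Appendix B.

**Theorem 3.1.**

*(a) Let $(\ell_t)$ be stationary, ergodic and bounded by $\bar L$. Suppose $\theta>0$ and $\lambda_{\max}\{g(1)-g(0)\}>\bar L/\bar\alpha$. Then, for arbitrary forecasts of future lengths,*

$$
\limsup_{c\to0}\mathrm{Len}\le\mathrm{OPT}/\theta .
$$

*(b) Let $T\ge2$ and $\kappa<1/\theta$, where $1/0=\infty$. There is a stationary ergodic model, with exact forecasts and $\ell_t\le2$, in which $\mathrm{Len}\ge\kappa\,\mathrm{OPT}>0$. This holds for every $\lambda_{\max}$ with $\lambda_{\max}\{g(T)-g(T-1)\}\ge2$ and all sufficiently small $c$.*

For the hinge, the worst-case ratio is therefore

$$
1\quad(T=1),\qquad \frac1{1-T\bar\alpha}\quad(2\le T<1/\bar\alpha),\qquad \infty\quad(T\ge1/\bar\alpha).
$$

The loss comes from procrastination. The first error of a plan is cheaper than the later ones. When tomorrow's interval is slightly wider than today's, the planner saves the cheap error for tomorrow, and tomorrow it does the same.

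**Remark 3.1.** Changing the convex penalty cannot make planning harmless. The ratio equals $1$ only if $g$ is linear on $\{0,\dots,T\}$. In that case $d_t=\Lambda_t$, so the forecasts are ignored.

### 3.3 Long horizons

We return to the hinge and turn to unbounded outcomes.

**Assumption 3.1.**

- **Scale family:** the forecasts are exact, and $\ell_t(p)=x_tw(p)$ with $x_t\in[1,K]$.
- **Shape:** $w$ is $C^1$, strictly convex and strictly decreasing on $(0,1]$, with $w(1)=0$ and $w(0)=\infty$.
- **Light tails:** for some $\nu\ge1$ and all small $p$, $(\log\frac1p)^{1/\nu}\le w(p)\le(\log\frac1p)^\nu$.

Two examples are Gaussian intervals, $w(p)=2\Phi^{-1}(1-p/2)$, and Laplace intervals, $w(p)=\log(1/p)$.

Let $h(v)$ and $a(v)$ be the minimum and the minimizer of $w(p)+vp$. The function $a$ is continuous on $[0,\infty)$, tends to $0$, and is strictly decreasing where $a<1$. The first planned level is $a(d_t/x_t)$. We write $f^{(i)}$ for the $i$-fold composition of $f$.

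**Proposition 3.2.** *Under Assumption 3.1, for $T\ge2$ and $\lambda_t>0$,*

$$
h^{(\lceil T\bar\alpha\rceil)}(\lambda_t/T)\le d_t\le(TKh)^{(\lfloor T\bar\alpha\rfloor)}(\lambda_t/T).
$$

The proof is in Appendix A. Since $h(v)\le1+w(1/v)$ grows polylogarithmically, each unpenalized error places one logarithm between the weight and the price. The next theorem makes this exact for large $T$. Let $\log^*\lambda=\min\{m\ge0:\log^{(m)}\lambda\le1\}$.

**Theorem 3.2.** *Under Assumption 3.1, fix $\varepsilon\in(0,\bar\alpha)$. Let $\lambda_t>0$ and $m=\log^*\lambda_t$.*

*(a) If $m\le(\bar\alpha-\varepsilon)T$, let $\bar\mu$ be the unique solution of*

$$
\sum_{j=0}^{T-m-1}a(\bar\mu/x_{t+j})=T\bar\alpha-m. \tag{4}
$$

*Then $|d_t-\min\{\lambda_t/T,\bar\mu\}|\le\delta_T$, where $\delta_T\to0$ depends only on $w,K,\bar\alpha,\varepsilon$.*

*(b) If $m\ge(\bar\alpha+\varepsilon)T$, then $d_t\ge T^{1/\nu}$ for all large $T$.*

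The proof is in Appendix C. Once $\lambda_t/T$ exceeds a constant, the weight matters only through $m$. Exponentiating the weight removes one day and one error from the plan (4).

### 3.4 Overspending and infinite intervals

To compare the horizon with the persistence of volatility, let $\xi$ be a stationary càdlàg process with values in $[1,K]$, and set $x_t=\xi(\tau t/T)$. Thus $\tau$ is the horizon measured on the clock of $\xi$. Define $\bar\mu_\tau$ and $\alpha_{\rm plan}(\tau)$ by

$$
\frac1\tau\int_0^\tau a\big(\bar\mu_\tau/\xi(u)\big)\,du=\bar\alpha,\qquad 
\alpha_{\rm plan}(\tau)=\mathbb E\,a\big(\bar\mu_\tau/\xi(0)\big).
$$

Each plan spends exactly $\bar\alpha$ per day, while the executed first steps spend $\alpha_{\rm plan}(\tau)$.

An interval is infinite exactly when the safeguard is on. Let $f_\infty$ be any limit point of $n^{-1}\sum_{t\le n}\mathbb P(\lambda_t\ge\lambda_{\max})$, and put $p_{\max}=a(|w'(\bar\alpha)|/K)$.

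**Theorem 3.3.** *Under Assumption 3.1, the following hold.*

*(a) For every $\delta>0$ there is $\eta>0$ such that, for all large $T$, all $\lambda_{\max}$ with $\log^*\lambda_{\max}\le\eta T$, and all $c\in(0,1)$,*

$$
f_\infty\ge\frac{\alpha_{\rm plan}(\tau)-\bar\alpha}{p_{\max}}-\delta .
$$

*(b) We have $f_\infty\le c/\bar\alpha$ if $T<1/\bar\alpha$ and $\lambda_{\max}\ge2TK|w'(\bar\alpha)|/(1-T\bar\alpha)$. For fixed $\varepsilon>0$, the same bound holds if $T$ is large and $\log^*\lambda_{\max}\ge(\bar\alpha+\varepsilon)T$.*

The proof is in Appendix D. With a short horizon, a small step size makes infinite intervals rare. With a long horizon and an overspending planner, this requires a tower of height proportional to $T$.

It remains to decide when the planner overspends. Write $\bar\xi_\tau=\tau^{-1}\int_0^\tau\xi$.

**Theorem 3.4.** *Suppose $\xi$ is not almost surely constant and $K|w'(1)|\le|w'(\bar\alpha)|$.*

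*(a) Let $u\mapsto a(e^u)$ be strictly convex where $a<1$, as it is for Gaussian and Laplace intervals. If $\xi$ is redrawn independently at the points of a Poisson process, then $\alpha_{\rm plan}(\tau)>\bar\alpha$ for every $\tau>0$.*

*For Laplace intervals, $\alpha_{\rm plan}(\tau)=\bar\alpha R(\tau)$ with $R(\tau)=\mathbb E[\xi(0)/\bar\xi_\tau]$, and the following hold.*

*(b) $R(\tau)-1=\tau\frac{d}{d\tau}\mathbb E\log\bar\xi_\tau$. If $\xi$ is ergodic, then, as an improper integral,*

$$
\int_0^\infty\{R(\tau)-1\}\frac{d\tau}{\tau}=\log\mathbb E\,\xi(0)-\mathbb E\log\xi(0)>0. \tag{5}
$$

*(c) If $\xi$ is a function of a finite, irreducible, reversible Markov chain, then $R(\tau)>1$ for every $\tau>0$. Moreover, $\{R(\tau)-1\}/\tau$ is completely monotone.*

*(d) $R(\tau)\le1+\log K$, and the supremum over $\xi$ is $(1+o(1))\log K$ as $K\to\infty$.*

The proof is in Appendix E. The condition on $K$ keeps the planned levels from being clipped at $1$. For Laplace intervals it reads $K\le1/\bar\alpha$.

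By (5), every nonconstant ergodic volatility causes overspending at some horizons. The total over all horizons depends only on the marginal law of $\xi$. By (c), reversible regime switching causes overspending at every horizon.

**Remark 3.2.** The quantity $R$ is a continuous analogue of a Shapiro–Diananda cyclic sum. The known results on these sums concern the infimum, which is $\log2$ [Sadov, 2015, Sheremet, 2026]. Infinite intervals depend on the opposite inequality, $R>1$.

**Remark 3.3.** In line with Strotz [1955], exponential weights remove the bias. If $y(u)=\int_0^\infty e^{-v}\xi(u+v)\,dv$, then $\xi/y=1-(\log y)'$, which has mean $1$ by stationarity.

## 4 Numerical illustration

The numbers below are evaluations of our formulas at $\bar\alpha=0.1$.

**Short horizons.** The table covers the horizons examined by Yang et al.

| $T$ | 1 | 3 | 5 | 7 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|
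| Worst-case $\mathrm{Len}/\mathrm{OPT}$ | 1 | 1.43 | 2 | 3.33 | 10 | $\infty$ |
| Price floor $\theta\Lambda_t/\lambda_t$ | 0.900 | 0.233 | 0.100 | 0.043 | 0.011 | 0 |

The price floor falls by a factor of 21 between $T=3$ and $T=9$. This is consistent with the rise in infinite intervals that they report.

**Long horizons.** Take Laplace intervals, and let the volatility alternate between $1$ and $K$ every $T$ days. Formula (10) below gives $R=\frac{(K+1)\log K}{2(K-1)}$, and the bound in Theorem 3.3(a) is $(R-1)/K$. For $K=3$, the planner spends $11.0\%$, and at least $3.2\%$ of the intervals are infinite in the limit. For $K=9$, the figures are $13.7\%$ and $4.1\%$.

## 5 Conclusion

For stationary data and small step sizes, the benefit of BCI comes from putting a price on errors, and $T=1$ already attains the optimum. Planning costs a factor of exactly $1/(1-T\bar\alpha)$ in the worst case. Beyond $T=1/\bar\alpha$, the weight loses its hold on the price, and at long horizons the safeguard must pay for what replanning overspends. Our analysis gives the planner the true PIT law. It does not rule out gains in length from planning at a large fixed step size or under nonstationarity.

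## A Proofs of Propositions 3.1 and 3.2

### A.1 Proof of Proposition 3.1

On $[0,\infty)$, $H_j$ is nondecreasing and 1-Lipschitz, and $0\le H_j(\mu)\le\mu$. Suppose $D_j$ is nonnegative and nondecreasing in $r$, as is true for $j=T-1$. Then (3) gives both displayed claims at index $j$. The first of them shows that $D_{j-1}$ is again nonnegative and nondecreasing, which closes the induction. Iterating it gives

$$
\theta\Lambda_t=D_{T-1}(0)\le D_0(0)\le D_{T-1}(T-1)=\Lambda_t. \qquad\square
$$

### A.2 Proof of Proposition 3.2

Put $k=T\bar\alpha$ and $\Lambda=\lambda_t/T$. Then $D_{T-1}(r)$ equals $0$ for $r\le k-1$ and $\Lambda$ for $r\ge k$, and every $D_j(r)$ is at most $\Lambda$. Also $h\le H_j\le Kh$. Iterating the second claim of Proposition 3.1 yields

$$
D_{T-1-i}(r)\ge h^{(i)}(\Lambda)\qquad(0\le i\le T-1,\ r\ge k-i). \tag{6}
$$

Taking $i=\lceil k\rceil$ and using $D_0(0)\ge D_{T-1-i}(0)$ gives the lower bound.

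For $r\le k-1$, summing (3) over $j$ and using $D_j\le D_0$ gives $D_0(r)\le TKh(D_0(r+1))$. Apply this for $r=0,\dots,\lfloor k\rfloor-1$, and finish with $D_0(\lfloor k\rfloor)\le\Lambda$. $\square$

## B Proof of Theorem 3.1

### B.1 The upper bound

Put $\mu_t=\theta\Lambda_t$, $\mu_{\max}=\lambda_{\max}\{g(1)-g(0)\}$, and

$$
G_t(\mu)=\min_p\{\ell_t(p)+\mu(p-\bar\alpha)\}.
$$

Let $\chi$ equal $1$ on $(-\infty,\bar L/\bar\alpha]$, equal $0$ on $[\mu_{\max},\infty)$, and be linear in between. For $\mu\ge\bar L/\bar\alpha$, the choice $p=0$ shows that $G_t(\mu)\le0$. Hence $\tilde G_t:=\chi G_t\ge G_t$ everywhere. We claim that

$$
\theta\ell_t(\alpha_t)+\mu_t(\alpha_t-\bar\alpha)\le\tilde G_t(\mu_t). \tag{7}
$$

1. If $\lambda_t\le0$, both sides equal $\mu_t(1-\bar\alpha)$.
2. If $\lambda_t\ge\lambda_{\max}$, the left side is at most $\bar L-\mu_{\max}\bar\alpha\le0$, and the right side is $0$.
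3. Otherwise, $\ell_t(\alpha_t)-\ell_t(p)\le d_t(p-\alpha_t)$ for every $p$, and $\theta d_t\le\mu_t\le d_t$ by Proposition 3.1. If $p\ge\alpha_t$, multiply by $\theta$ and use $\theta\ell_t(p)\le\ell_t(p)$. If $p<\alpha_t$, use $d_t\ge\mu_t$ and $\theta\ell_t(\alpha_t)\le\ell_t(\alpha_t)$. Either way, $\theta\ell_t(\alpha_t)\le\ell_t(p)+\mu_t(p-\alpha_t)$. Minimizing over $p$ proves (7).

The process $\mu_t$ stays in $I=[-\mu_{\max},2\mu_{\max}]$ and moves by at most $c\mu_{\max}$ per step. On $I$, the functions $\tilde G_t$ are uniformly bounded and $A$-Lipschitz for a constant $A$ that does not depend on $c$.

For $\mu\ge0$, the definition of OPT gives $\mathbb EG_1(\mu)\le\mathrm{OPT}$. For $\mu<0$, $G_1(\mu)<0$. Thus $\mathbb E\tilde G_1\le\mathrm{OPT}$ on $I$. The ergodic theorem, applied on finite nets of $I$, gives

$$
\mathbb E\sup_{\mu\in I}\frac1N\sum_{t\le N}\tilde G_t(\mu)\le\mathrm{OPT}+\epsilon_N,\qquad \epsilon_N\to0 .
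$$

Freezing $\mu_t$ on blocks of length $N$, we find that the long-run average of $\mathbb E\tilde G_t(\mu_t)$ is at most $\mathrm{OPT}+\epsilon_N+ANc\mu_{\max}$.

Finally, (2) and calibration give

$$
\mathbb E[\mu_{t+1}^2-\mu_t^2]\le2c\mu_{\max}\,\mathbb E[\mu_t(\alpha_t-\bar\alpha)]+c^2\mu_{\max}^2 .
$$

Since $\mu_t$ is bounded, the averages of $\mathbb E[\mu_t(\alpha_t-\bar\alpha)]$ have lower limit at least $-c\mu_{\max}/2$. Averaging (7) yields

$$
\theta\,\mathrm{Len}\le\mathrm{OPT}+\epsilon_N+(AN+\tfrac12)c\mu_{\max}.
$$

Let $c\to0$ and then $N\to\infty$. $\square$

### B.2 The lower bound

Let $Y_t$ be uniform on an interval of length $x_t$, so that $\ell_t(p)=x_t(1-p)$. Then $H_j(\mu)=\min\{x_{t+j},\mu\}$. By (3), $D_{j-1}(r)$ is the median of $D_j(r)$, $x_{t+j}$ and $D_j(r+1)$. Iterating gives

$$
\min\{x_{t+1},\dots,x_{t+T-1},\Lambda_t\}\le d_t\le\max\{x_{t+1},\dots,x_{t+T-1},\theta\Lambda_t\}. \tag{8}
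$$

The planner chooses level $1$ if $x_t>d_t$ and level $0$ if $x_t<d_t$.

Fix $\epsilon\in(0,1/3)$ and a large $N$, and put $n=\lfloor\bar\alpha N\rfloor$. Let $(x_t)$ have period $N$ and a uniformly random phase. Each period consists of

- a *rising run* of $n$ strictly increasing values in $(1,1+\epsilon)$;
- a *falling run* of $n+T$ strictly decreasing values in $(\theta+2\epsilon,\theta+3\epsilon)$;
- the value $\epsilon$ on all remaining days.

The runs fit because $\bar\alpha<1/2$. Take $c$ so small that $\Lambda_t$ moves by at most $\epsilon/3$ in $N$ steps.

Suppose a period starts with $\Lambda_t\le1+5\epsilon/3$. Throughout that period $\Lambda_t\le1+2\epsilon<2$, so the safeguard is off. By (8), or by the rule for $\lambda_t\le0$, an error is certain on each of the first $n+1$ days of the falling run. Since $n+1>\bar\alpha N$, the period raises $\Lambda_t$ by at least a fixed positive amount.

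If instead a period starts above $1+5\epsilon/3$, the next one starts above $1+4\epsilon/3$. It follows that $\Lambda_t>1+\epsilon$ at all times after some deterministic time.

From then on, (8) or the safeguard gives $\alpha_t=0$ on the first $n-T+1$ days of each rising run. Using level $1$ on the rising run and level $0$ elsewhere is feasible for OPT. Therefore

$$
\mathrm{Len}\ge\frac{n-T+1}{N},\qquad 0<\mathrm{OPT}\le\frac{(n+T)(\theta+3\epsilon)}{N}+\epsilon .
$$

The ratio of the two bounds tends to $1/\theta$ as $N\to\infty$ and then $\epsilon\to0$. $\square$

## C Proof of Theorem 3.2

### C.1 Notation

Take $t=0$ and write $\lambda=\lambda_0$, $k=T\bar\alpha$, $\Lambda=\lambda/T$ and $n=T-m$. The constant $C$ and the threshold for "large $T$" depend only on $w,K,\bar\alpha,\varepsilon$.

For a probability measure $P$ on $[1,K]$ and $b\in[\varepsilon/2,3/4]$, the equation $\int a(\mu/x)P(dx)=b$ has a unique solution $\mu[P,b]$. It satisfies

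$$
|w'(b)|\le\mu[P,b]\le M:=K|w'(\varepsilon/2)|.
$$

By uniqueness and compactness, $\mu[P,b]$ is uniformly continuous in $(P,b)$, with the weak topology on $P$.

In case (a), let $P$ be the empirical law of $x_0,\dots,x_{n-1}$. For $|r|\le\varepsilon T/2$, define

$$
\bar\mu(r)=\mu\Big[P,\frac{k-m-r}{n}\Big],\qquad 
V(r)=\max_{0\le\mu\le\Lambda}\Big\{\sum_{j<n}H_j(\mu)+\mu(r-k+m)\Big\}.
$$

Since $H_j'(\mu)=a(\mu/x_j)$, the maximizer is $\mu(r)=\min\{\Lambda,\bar\mu(r)\}$. The function $V$ is convex, and $\mu(r)$ is a subgradient at $r$.

### C.2 Lemmas

The first lemma shows that a tower-sized weight is felt about $m$ errors before the budget runs out.

**Lemma C.1.** *For large $T$, if $0\le i\le T-1$ and $i+\sqrt T\le m$, then $D_{T-1-i}(r)\ge T^{1/\nu}$ for all $r\ge k-i$.*

*Proof.* Splitting at $p=v^{-1/2}$ gives $h(v)\ge\min\{w(v^{-1/2}),v^{1/2}\}$. By the tail assumption,

$$
h(u^{1/(2\nu)})\ge(\log u)^{1/(2\nu)}\qquad\text{for all large }u.
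$$

We have $\log^*(\log^{(i)}\lambda)\ge\sqrt T$, so $\lambda,\log\lambda,\dots,\log^{(i)}\lambda$ all exceed $T^2$. In particular, $\Lambda\ge\lambda^{1/(2\nu)}$. Induction gives $h^{(i)}(\Lambda)\ge(\log^{(i)}\lambda)^{1/(2\nu)}\ge T^{1/\nu}$. Now apply (6). $\square$

The second lemma identifies the value of the plan.

**Lemma C.2.** *In case (a), $|J_0(r)-V(r)|\le CT^{3/4}$ for large $T$ and all integers $|r|\le\varepsilon T/2$.*

*Proof.* Write $\mu=\mu(r)\le M$.

*Lower bound.* Put $i=(m-\lceil\sqrt T\rceil)_+$ and $r_0=\lceil k\rceil-i$. Then $D_{T-1-i}(r')\ge\mu$ for all $r'\ge r_0$. This follows from Lemma C.1 if $i>0$, and from $\mu\le\Lambda$ if $i=0$. Since $J_{T-i}\ge0$, we get $J_{T-i}(r')\ge\mu(r'-r_0)$ for every $r'$. Backward induction in the Bellman equation gives

$$
J_0(r)\ge\sum_{j<T-i}H_j(\mu)+\mu(r-r_0)\ge V(r)-M(\sqrt T+2).
$$

*Upper bound.* The value $J_0(r)$ is at most the cost of any nonanticipating policy started from count $r$. Let $p_j=a(\mu/x_j)\ge a(M)>0$ for $j<n$. Then

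$$
V(r)=\sum_{j<n}x_jw(p_j)+\mu\Big(r+\sum_{j<n}p_j+m-k\Big).
$$

Suppose first that $\mu=\Lambda$. Use the levels $p_j$ on the first $n$ days and level $1$ on the last $m$ days. The final count has mean at least $k$ and variance at most $T$. The cost is therefore at most $V(r)+M\sqrt T$.

Now suppose that $\mu<\Lambda$, so that $\sum_{j<n}p_j=k-m-r\ge\varepsilon T/2$. Use the levels $(1-T^{-1/4})p_j$ on the first $n$ days. Their total length is at most $V(r)+CT^{3/4}$. Raise an *alarm* if the count reaches $\lfloor k\rfloor-m$ during these days. By Hoeffding's inequality, the alarm has probability at most $e^{-\varepsilon^2\sqrt T/4}$. If there is no alarm, use level $1$ on the last $m$ days, which incurs neither length nor penalty.

After an alarm, use level $1/q_i$ once $i$ further errors have occurred, where

$$
q_0=T^4,\qquad q_{i+1}=\exp\big(q_i^{1/(2\nu)}\big).
$$

The numbers $y_i=q_i^{1/(4\nu)}$ satisfy $y_0=T^{1/\nu}\ge4\nu$ and $y_{i+1}=e^{y_i^2/(4\nu)}\ge e^{y_i}$. Hence $q_{i+1}\ge4q_i$ and $q_m\ge\exp^{(m)}(1)\ge\lambda$. Conditionally on the alarm, an $(i+1)$-th further error has probability at most $T/q_i$. The expected remaining cost has three parts.

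- Level $1/q_0$ contributes at most $TK(4\log T)^\nu$.
- Since $w(1/q_{i+1})\le q_i^{1/2}$, the later levels contribute at most $\sum_i(T/q_i)\,TKq_i^{1/2}\le2K$.
- A penalty requires $m+1$ further errors and is at most $\Lambda T=\lambda$. It contributes at most $\lambda T/q_m\le T$.

Multiplied by the probability of the alarm, the total is $o(1)$. $\square$

### C.3 Proof of Theorem 3.2

For (a), put $s=\lceil T^{7/8}\rceil$. Proposition 3.1 shows that $J_0$ is convex and that $D_{-1}(-1)\le d_0\le D_{-1}(0)$. Thus

$$
\frac{J_0(0)-J_0(-s)}{s}\le d_0\le\frac{J_0(s)-J_0(0)}{s}.
$$

Lemma C.2 and the convexity of $V$ give

$$
\mu(-s)-CT^{-1/8}\le d_0\le\mu(s)+CT^{-1/8}.
$$

Since $s/n\to0$, uniform continuity gives $\mu(\pm s)-\mu(0)\to0$ uniformly. Finally, $\mu(0)=\min\{\Lambda,\bar\mu\}$.

For (b), apply Lemma C.1 with $i=\lceil k\rceil$ and $r=0$, and use $d_0\ge D_{T-1-i}(0)$. $\square$

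## D Proof of Theorem 3.3

For (a), let $P_t$ be the empirical law of $x_t,\dots,x_{t+T-1}$, and put $\pi_t=a(\mu[P_t,\bar\alpha]/x_t)$. Since $\mu[P_t,\bar\alpha]\ge|w'(\bar\alpha)|$, we have $\pi_t\le p_{\max}$.

Take $\eta\le\bar\alpha/2$. If $0<\lambda_t<\lambda_{\max}$, then $m\le\eta T$, so Theorem 3.2(a) applies with $\varepsilon=\bar\alpha/2$. Passing from $m=0$ to this $m$ in (4) changes the empirical law by at most $\eta$ in total variation, and the daily target by at most $2\eta$.

Fix $\delta'>0$. By the uniform continuity of $\mu[\cdot,\cdot]$ and of $a$, we get $\alpha_t\ge\pi_t-\delta'$ for small $\eta$ and large $T$. The same bound is trivial if $\lambda_t\le0$. Hence, at every time,

$$
\alpha_t\ge\pi_t-\delta'-p_{\max}1\{\lambda_t\ge\lambda_{\max}\}.
$$

Taking expectations and averaging over $t$ gives $\bar\alpha\ge\mathbb E\pi_0-\delta'-p_{\max}f_\infty$. As $T\to\infty$, $P_0$ converges weakly to the occupation law of $\xi$ on $[0,\tau]$, because the paths are càdlàg. By bounded convergence, $\mathbb E\pi_0\to\alpha_{\rm plan}(\tau)$. This proves (a).

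For (b), we claim that $d_t\ge K|w'(\bar\alpha)|$ whenever $\lambda_t\ge\lambda_{\max}/2$. In the first case this follows from Proposition 3.1. In the second it follows from Theorem 3.2(b), since halving $\lambda$ lowers $\log^*\lambda$ by at most one. Thus $\alpha_t\le\bar\alpha$ at all such times.

With $\psi(\lambda)=(\lambda-\lambda_{\max}/2)_+^2$, the update (2) gives

$$
\mathbb E[\psi(\lambda_{t+1})-\psi(\lambda_t)]\le-\gamma\bar\alpha\lambda_{\max}\,\mathbb P(\lambda_t\ge\lambda_{\max})+\gamma^2 .
$$

Averaging yields $f_\infty\le c/\bar\alpha$. $\square$

## E Proof of Theorem 3.4

We have $\bar\mu_\tau/\xi\ge|w'(\bar\alpha)|/K\ge|w'(1)|$, so $a$ is evaluated only where it inverts $-w'$. For Laplace intervals, $a(v)=1/v$ on this range. Then $\bar\mu_\tau=\bar\xi_\tau/\bar\alpha$, which gives $\alpha_{\rm plan}=\bar\alpha R$.

### E.1 Poisson regimes

For Laplace intervals, $a(e^u)=e^{-u}$ is strictly convex. For Gaussian intervals, write $a(e^u)=2\{1-\Phi(z)\}$, where $e^u=1/\Phi'(z)$. Its derivative in $u$ is $-2\Phi'(z)/z$, which is strictly increasing.

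Condition on the window $[0,\tau]$ containing $n$ regimes. Their values $v_i$ are i.i.d. Their relative lengths $\omega_i$ are uniform on the simplex and independent of the values. Put $p_i=a(\bar\mu_\tau/v_i)$. The pairs $(v_i,\omega_i)$ are exchangeable, and $\sum_i\omega_ip_i=\bar\alpha$. Therefore

$$
\mathbb Ep_1-\bar\alpha=\mathbb E\sum_i\Big(\frac1n-\omega_i\Big)p_i=\frac1n\sum_{i<j}\mathbb E[(\omega_j-\omega_i)(p_i-p_j)].
$$

Fix the values and a pair of indices. The term vanishes if $v_i=v_j$, and by symmetry we may assume $v_i>v_j$. By strict convexity, $\Delta(\mu)=a(\mu/v_i)-a(\mu/v_j)$ is strictly decreasing.

Let $\omega'$ be $\omega$ with entries $i$ and $j$ exchanged. If $\omega_j>\omega_i$, then $\omega'$ puts more weight on the larger value, so $\bar\mu_\tau(\omega')>\bar\mu_\tau(\omega)$. The inequality reverses if $\omega_j<\omega_i$. Hence the term equals

$$
\tfrac12\,\mathbb E\big[(\omega_j-\omega_i)\{\Delta(\bar\mu_\tau(\omega))-\Delta(\bar\mu_\tau(\omega'))\}\big]>0 .
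$$

Distinct values occur with positive probability, which proves (a). $\square$

### E.2 The sum rule

Let $S(u)=\int_u^{u+\tau}\xi$. By stationarity, $\mathbb E\log S(u)$ does not depend on $u$. Its right derivative at $0$, taken by bounded convergence, gives

$$
\mathbb E[\xi(\tau)/S(0)]=\mathbb E[\xi(0)/S(0)]=R(\tau)/\tau .
$$

The left side is the right derivative of $\mathbb E\log S(0)$ in $\tau$, and the right side is continuous in $\tau$. Hence $\frac d{d\tau}\mathbb E\log\bar\xi_\tau=\{R(\tau)-1\}/\tau$.

Now integrate. We have $\bar\xi_\tau\to\xi(0)$ as $\tau\to0$, and $\bar\xi_\tau\to\mathbb E\xi(0)$ as $\tau\to\infty$ by ergodicity. Strict positivity in (5) is Jensen's inequality. This proves (b). $\square$

### E.3 Reversible chains

Let the chain have generator $Q$, which is self-adjoint for the inner product weighted by the stationary law. Let $F$ be the diagonal operator holding the values of $\xi$, and put $A_s=sF-Q$.

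By Rellich's theorem [Kato, 1966, §II.6], a symmetric matrix depending linearly on $s\in\mathbb R$ has real-analytic eigenvalues $u_i(s)$ and a real-analytic orthonormal eigenbasis $\phi_i(s)$. Differentiating $A_s\phi_i=u_i\phi_i$ and pairing with $\phi_j$ gives

$$
u_i'=\langle\phi_i,F\phi_i\rangle\in[1,K],\qquad 
\langle\phi_j,F\phi_i\rangle=(u_i-u_j)\langle\phi_j,\phi_i'\rangle\quad(j\ne i). \tag{9}
$$

So each $u_i$ is an increasing bijection of $\mathbb R$, with $u_i(0)\ge0$. Let $s_i(u)$ be its inverse.

Write $1/S(0)=\int_0^\infty e^{-sS(0)}ds$. The Feynman–Kac formula and the identity $sF\mathbf 1=A_s\mathbf 1$ give

$$
\frac{R(\tau)}\tau=\int_0^\infty\langle F\mathbf 1,e^{-\tau A_s}\mathbf 1\rangle\,ds
=\sum_i\int_0^\infty\frac{u_i(s)}{s}\,e^{-\tau u_i(s)}\langle\mathbf 1,\phi_i(s)\rangle^2ds .
$$

All the integrands are nonnegative. Substitute $u=u_i(s)$ and write $\psi_i=\phi_i(s_i(u))$. Then

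$$
\frac{R(\tau)}\tau=\int_0^\infty e^{-\tau u}\sum_{i:\,s_i(u)>0}c_i(u)\,du,\qquad 
c_i(u)=\frac{u\,\langle\mathbf 1,\psi_i\rangle^2}{s_i(u)\,\langle\psi_i,F\psi_i\rangle}.
$$

We next show that the sum of $c_i(u)$ over *all* indices is $1$. Fix $u>0$ outside the spectrum of $-Q$. Then every $s_i=s_i(u)$ is nonzero, and

$$
(u+Q)\psi_i=s_iF\psi_i .
$$

The $\psi_i$ are orthogonal for the form $\langle\cdot,F\cdot\rangle$. This follows from the symmetry of $u+Q$ if $s_i\ne s_j$, and from (9) if $s_i=s_j$. They therefore form a basis.

Pairing the last display with $\mathbf 1$ gives $u\langle\mathbf 1,\psi_i\rangle=s_i\langle F\mathbf 1,\psi_i\rangle$. So the expansion of $\mathbf 1$ in this basis is

$$
\mathbf 1=\sum_i\frac{u\,\langle\mathbf 1,\psi_i\rangle}{s_i\,\langle\psi_i,F\psi_i\rangle}\,\psi_i .
$$

Pairing with $\mathbf 1$ once more gives $\sum_ic_i(u)=1$. Since $c_i\le0$ when $s_i<0$, we conclude that

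$$
\frac{R(\tau)-1}{\tau}=\int_0^\infty e^{-\tau u}\sum_{i:\,s_i(u)<0}|c_i(u)|\,du ,
$$

which is completely monotone.

For strict positivity, let $u$ lie between $0$ and the spectral gap of $-Q$. Exactly one index has $s_i(u)>0$. If all the other $c_i$ vanished, $\mathbf 1$ would be a multiple of that $\psi_i$. Then $u\mathbf 1=s_iF\mathbf 1$, and $\xi$ would be constant. So the integrand is positive for all such $u$, which proves (c). $\square$

### E.4 The size of the overspending

Rescale time so that $\tau=1$. For $u\in[0,1]$,

$$
S(u)\ge z(u):=1+\int_u^1(\xi-1).
$$

Since $\xi=1-z'$ almost everywhere and $1\le z\le K$, stationarity gives

$$
R=\mathbb E\int_0^1\frac{\xi(u)}{S(u)}\,du\le\mathbb E\int_0^1\frac{1-z'(u)}{z(u)}\,du\le1+\log K .
$$

For the lower bound, fix $\delta\in(0,1]$. Let $\xi$ have period $1+\delta$ and a uniform phase, with value $K$ on $[0,\delta)$ and $1$ on the rest of the period. Put $B=1+(K-1)\delta$. Then $S$ falls linearly from $B$ to $1$ on $[0,\delta]$, rises linearly back to $B$ on $[\delta,2\delta]$, and equals $B$ on the remainder. Integrating $\xi/S$ over a period gives

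$$
R=\frac1{1+\delta}\Big\{\frac{K+1}{K-1}\log B+\frac{1-\delta}{B}\Big\}. \tag{10}
$$

The choice $\delta=1/\log K$ gives $R=(1-o(1))\log K$, which proves (d). $\square$
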